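# The Worst Case of the Simplex-active-set Algorithm as the Number of Pieces Grows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the work of the simplex-active-set algorithm of Rockafellar and Sun can grow with the number $k$ of pieces per variable. The numbers $n$ of variables and $m\ge1$ of equations are fixed, with $d=n-m\ge2$. Over all problems and pivoting rules, the largest number of iterations is of exact order $k^{d-1}$. This order occurs with a single equation and a differentiable, strictly convex objective. If $m\ge d-1$, it also occurs for piecewise linear network problems under the smallest-index rule, and the line searches then traverse on the order of $k^d$ pieces. A randomized rule needs only $O(k)$ expected iterations on every solvable problem, and no rule has a better order in the worst case.

**Key words:** Active Set Methods, Monotropic Programming, Piecewise Quadratic Programming, Pivoting Rules, Simplex Methods, Worst-case Analysis.

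**Abbreviated title:** Worst case of the simplex-active-set algorithm

## 1. Introduction

Rockafellar and Sun [10] gave a finite algorithm for monotropic piecewise quadratic programming. It alternates between line searches along the columns of a simplex tableau and Newton steps within a single piece. On their random test problems the running time grew about linearly with the number of pieces, and they concluded that pieces add little to the difficulty of a quadratic program. We ask what the dependence on the number of pieces is in the worst case, and whether the choices left open in the algorithm can be made so as to guarantee linear growth.

The problem is

$$\text{(PQP)}\qquad \text{minimize } F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{subject to } Ax=b .$$

Here $A\in R^{m\times n}$ has rank $m\ge1$, and $d=n-m\ge2$. Each $f_j$ is a closed convex function whose domain is divided by given *breakpoints* into at most $k$ intervals, called *pieces*, on each of which $f_j$ is quadratic or linear. Finite endpoints of the domain count as breakpoints. We assume that an optimal solution exists.

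Two quantities will be counted: the iterations, and the one-piece line searches of which they consist. For fixed $n$ and $m$ the results are as follows.

1. Under every pivoting rule there are $O(k^{d-1})$ iterations and $O(k^d)$ one-piece searches.
2. The first bound is attained for every $m$. With the single equation $x_1+\dots+x_n=b$, an index rule can make $\frac12(k-2)^{n-2}$ iterations. The quadratic pieces are responsible for about half of this exponent: with the same equation and linear pieces of distinct slopes, it is at most $\lfloor (n-1)/2\rfloor$.
3. If $m\ge d-1$, both bounds are attained on piecewise linear network problems by the smallest-index rule. After a change of units they are attained by Dantzig's rule and the steepest-edge rule. This range includes the shape $m=\lfloor n/2\rfloor$ tested in [10]. The breakpoints cut the set $\{Ax=b\}$ into only $O(k^d)$ cells, so the work has the order of complete enumeration.
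4. A randomized rule makes $O(k)$ iterations and $O(k^2)$ one-piece searches in expectation. Neither order can be improved by any rule.

Exponential growth in the number of *variables* is well known for simplex methods [2][6][8] and for Wolfe's active set method [3][4]. The closest results in fixed dimension are those of Amenta and Ziegler [1], who obtain order $h^{\lfloor d/2\rfloor}$ for classical simplex rules on $d$-polytopes with $h$ facets. These do not answer our question. Each new facet direction would be a new variable of (PQP), whereas breakpoints lie in only $n$ parallel families. Moreover, a line search here continues through every breakpoint up to the minimum, as in Fourer's method [5], and so may bypass a long path of short edges. Our examples share the recursive design of Klee and Minty [8], and the change of units is their device. The randomized rule adapts Kalai's idea [7] of optimizing over a random facet among those encountered. Linear bounds on path lengths in fixed dimension go back to Larman [9].

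Section 2 recalls the algorithm and gives the upper bounds. Section 3 treats a single equation, Section 4 treats networks, and Section 5 presents the randomized rule.

## 2. The Algorithm and an Upper Bound

**Definition (2.1).** A variable is *imprisoned* at a feasible $x$ if its value is a breakpoint, and *free* otherwise. A *wall* is a hyperplane obtained by fixing one variable at one of its breakpoints. A *flat* is a nonempty intersection of $\{Ax=b\}$ with any number of walls. Let $G(x)$ be the smallest flat containing $x$. The point $x$ is *quasioptimal* if it minimizes $F$ on $G(x)$, and is a *vertex* if $G(x)=\{x\}$.

A tableau expresses $m$ basic variables in terms of $d$ nonbasic ones. The *elementary vector* of a nonbasic variable is the solution of $Ay=0$ in which that variable equals 1 and the other nonbasic variables equal 0. The variable is *eligible* if $y$ or $-y$ is a descent direction. A *one-piece search* minimizes $F$ along a direction, stopping at the latest when a moving variable reaches a breakpoint.

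The method of [10], with one multi-piece line search per iteration, is the following.

**Algorithm (2.2).** Start with a feasible $x$ and a tableau.

*Step 1.* Exchange imprisoned basic variables with free nonbasic variables as long as a nonzero pivot permits. If $x$ is quasioptimal, go to Step 2. Otherwise move the free variables by a one-piece search and repeat Step 1. When all free variables lie in strictly convex pieces, the search follows the Newton direction on $G(x)$.

*Step 2.* If $x$ is optimal, stop. Otherwise choose an eligible variable, which is said to *enter*. Minimize $F$ along its elementary vector by successive one-piece searches, and go to Step 1.

An *iteration* is an execution of Step 2 together with the ensuing Step 1. A *pivoting rule* specifies the entering variable and the exchanges in Step 1.

For free variables in linear pieces, Algorithm (3.2.4) of [10] prescribes further exchanges and searches. For a degenerate tableau, Algorithm (4.4) of [10] pivots until a variable is eligible or optimality is established, and only imprisoned variables leave the basis. We need just two consequences of these prescriptions.

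* **(F1)** Step 1 never increases $F$ or moves an imprisoned variable. It reaches a quasioptimal point in at most $n+1$ one-piece searches, since each search but the last imprisons a variable.
* **(F2)** If Step 2 starts at a vertex, all nonbasic variables in the tableau it uses are imprisoned. Indeed, after Step 1 a free nonbasic variable could be varied within $G(x)$.

**Proposition (2.3).** Under any pivoting rule, the number of iterations is at most

$$2\sum_{s=0}^{d-1}\binom ns (k+1)^s ,$$

and each iteration contains at most $(m+1)(k+1)+n+2$ one-piece searches.

**Proof.** A flat of positive dimension is determined by at most $d-1$ walls belonging to different variables. Hence the sum bounds the number of such flats.

If an iteration starts at a point $x$ that is not a vertex, charge it to $G(x)$. Since $F(x)$ is the minimum on $G(x)$ and the objective decreases strictly, no flat is charged twice in this way. If $x$ is a vertex, the line searched is a flat by (F2), and we charge the iteration to this line. All later values of $F$ are at most the minimum on the line, so it is never searched again.

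The second assertion follows from (F1) and the fact that an elementary vector has at most $m+1$ nonzero components. *(Q.E.D.)*

In constructing examples, we can raise $m$ without changing $d$ by adding a variable with cost 0 and the equation $x_j=1$. We can raise $d$ without changing $m$ by adding a variable that occurs in no equation, has cost $|x_j|$ and starts at 0. Neither addition affects the run.

## 3. Problems with a Single Equation

### 3.1 Quadratic Pieces

In the following example the variables $x_3,\dots,x_n$ act as the digits of a counter. A line search resets one digit, and the Newton steps advance the next digit by drawing on $x_1$.

Let $n\ge3$ and $k\ge3$, and put

$$K=k-1,\qquad R=nK,\qquad M=16R.$$

The equation is $x_1+\dots+x_n=b$. Every $f_j$ is differentiable and strictly convex on the real line, and we call $f_j'(x_j)$ the *level* of $x_j$. Let $f_1(x_1)=x_1^2/(2M^{n+1})$, with no breakpoints. For $j\ge2$, take any $f_j$ that satisfies

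$$M^j\le 1/f_j''\le 2M^j$$

on each piece and has its breakpoints at the following levels:

* $x_3$ at $-1,\dots,-K$;
* $x_2$ at $-K-1$ only;
* $x_4$ at the next $K$ integers below $-K-1$, then $x_5$ at the next $K$ integers, and so on.

Start with $x_1,\dots,x_{n-1}$ at level 0, with $x_n$ at its lowest breakpoint, and with $x_{n-1}$ basic. This determines $b$, and the point is quasioptimal.

**Rule (3.1.1).** The eligible variable of smallest index enters. An imprisoned basic variable is replaced by the free variable of largest index.

**Proposition (3.1.2).** At the start of each iteration, the eligible variables are exactly the imprisoned ones. Suppose that $x_i$ is basic, with $i\ge2$, and that $x_j$ enters.

(a) If $i>j$, then $x_j$ becomes free, while $x_i$ remains free and basic.

(b) If $i<j$, then $x_j$ advances to its next higher breakpoint, or becomes free if it has none. If $(i,j)=(2,3)$, then $x_2$ remains free and basic. In all other cases $x_i$ is imprisoned at its lowest breakpoint, and the iteration ends with the free variable of largest index in the basis.

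No other variable is freed or imprisoned.

**Proof.** A line search brings two levels to a common intermediate value. A Newton search changes the level $v_l$ of each free variable to $v_l+\theta(\mu-v_l)$, where $0\le\theta\le1$ and $\mu$ is the mean of the free levels with weights $1/f_l''$. Therefore all levels remain in $[-R,0]$.

It follows that $x_2+\dots+x_n$ stays within

$$2R(M^2+\dots+M^n)\le M^{n+1}/4$$

of its initial value. The level of $x_1$ is thus always at least $-1/4$. Since $x_1$ is always free and has weight $M^{n+1}$, the same inequality gives $\mu\ge-1/2$ in every Newton search.

At a quasioptimal point, all free variables have the level of $x_1$, while imprisoned variables have level at most $-1$. This proves the first assertion. Also, a free variable of level at least $-1/2$ cannot become imprisoned in Step 1.

The line search transfers at most $2RM^{\min(i,j)}$ between $x_i$ and $x_j$. So the level of the variable with the larger index changes by at most $2R/M=1/8$. In case (a), both levels end above $-1/2$, and the claim follows.

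In case (b), let $\ell$ be the initial level of $x_j$. Both variables end the line search free, at a common level in $(\ell,\ell+1/8]$. The Newton searches raise their levels together, and each variable is imprisoned at the first of its own breakpoints that it reaches.

If $(i,j)=(2,3)$, then $x_i$ has no breakpoint above $\ell$. Otherwise all breakpoint levels of $x_i$ lie above all those of $x_j$. Hence $x_i$ stops at its lowest breakpoint, and it is the last variable to be imprisoned in this iteration. *(Q.E.D.)*

**Theorem (3.1.3).** On this problem, Algorithm (2.2) with Rule (3.1.1) makes at least $\frac12(k-2)^{n-2}$ iterations. Consequently, for all fixed $m\ge1$ and $d\ge2$, the largest number of iterations over all problems and pivoting rules is $\Theta(k^{d-1})$.

**Proof.** For $3\le j\le n+1$, say that the algorithm is in state $S_j$ if $x_1,\dots,x_{j-1}$ are free, $x_{j-1}$ is basic, and $x_j,\dots,x_n$ are imprisoned.

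From $S_3$, with $x_3$ at its lowest breakpoint, it takes $K$ iterations to free $x_3$, and $x_2$ remains basic. This settles $n=3$.

For $4\le j\le n$ we prove the following claim. From $S_j$, with $x_j$ at its lowest breakpoint, the algorithm reaches $S_{j+1}$ without moving $x_{j+1},\dots,x_n$, and it takes at least $\frac12(K-1)^{j-2}$ iterations to do so.

Let $j=4$. As long as $x_4$ has a further breakpoint to reach, Proposition (3.1.2) gives the following cycle from $S_4$.

1. $x_4$ advances, $x_3$ is imprisoned at its lowest breakpoint, and $x_2$ becomes basic.
2. $x_3$ is freed in $K$ iterations.
3. $x_4$ advances, $x_2$ is imprisoned, and $x_3$ becomes basic.
4. $x_2$ is freed, which restores $S_4$.

Eventually $x_4$ enters from its highest breakpoint, in part 1 or part 3. It then becomes free and basic. One more iteration frees the variable just imprisoned and gives $S_5$. Part 2 has been executed $\lfloor K/2\rfloor$ times, and $K\lfloor K/2\rfloor\ge\frac12(K-1)^2$.

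Let $j\ge5$. If $x_j$ is not at its highest breakpoint, the iteration from $S_j$ advances it and produces $S_{j-1}$, with $x_{j-1}$ at its lowest breakpoint. By induction, the return to $S_j$ takes at least $\frac12(K-1)^{j-3}$ iterations. This happens $K-1$ times. Then $x_j$ becomes free and basic, and the next iteration frees $x_{j-1}$. This proves the claim.

The case $j=n$ gives the stated bound. Here $d-1=n-2$, so the last assertion follows by adding equations and applying Proposition (2.3). *(Q.E.D.)*

The curvature in this example may change at every breakpoint, but it need not change at all. In the latter case one Newton step would solve the problem, and the entire cost comes from declaring the breakpoints.

### 3.2 Linear Pieces

With a single equation, the line searches alone cannot produce so long a run.

**Proposition (3.2.1).** Suppose that the equation is $x_1+\dots+x_n=b$, that all pieces are linear, and that no two pieces in the problem have the same slope. For fixed $n$, every pivoting rule makes $O(k^{\lfloor (n-1)/2\rfloor})$ iterations.

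**Proof.** Because the slopes are distinct, a quasioptimal point has at most one free variable. An iteration minimizes $F$ over a pair of variables, which includes the free variable if there is one. Afterwards at most one variable is free, so Step 1 moves nothing.

Let $N(\nu)$ be the greatest possible number of consecutive iterations in which only $\nu$ specified variables move. Then $N(1)=0$ and $N(2)\le1$. For such a sequence with $\nu\ge3$, put

$$U=\max_j f_j^-(x_j),\qquad L=\min_j f_j^+(x_j),$$

where $j$ ranges over the specified variables and $f^-,f^+$ are the left and right derivatives. Before each iteration $U>L$, so these values are attained by two different variables, say $x_p$ and $x_q$.

If an iteration lowers $x_i$ to $x_i'$ and raises $x_j$ to $x_j'$, then

$$f_j^-(x_j')\le f_i^+(x_i')\le f_i^-(x_i).$$

Thus $U$ never increases, and similarly $L$ never decreases. The iterations that change $U$ or $L$ therefore divide the sequence into at most $2\nu k$ stretches.

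Within a stretch, $p$ and $q$ are fixed, and at most $N(\nu-2)$ iterations occur before either variable moves. Suppose that $x_p$ moves. It can only decrease, and its left derivative remains $U$. Hence it is free for the rest of the stretch and takes part in every iteration. Each partner $x_j$ is left with $f_j^+(x_j)\ge U$ and cannot be its partner again. So there are at most $\nu-1$ iterations from this point on. The case of $x_q$ is symmetric.

We obtain $N(\nu)\le2\nu k\,(N(\nu-2)+\nu)$, and the result follows. *(Q.E.D.)*

## 4. Piecewise Linear Network Problems

With more equations, linear pieces suffice to attain both bounds of Proposition (2.3). The runs in this section leave no choice of exchange in Step 1.

### 4.1 Strict Runs

In this section each $f_j$ is finite and piecewise linear, and its slope jumps at every breakpoint. A vertex is *nondegenerate* if exactly the nonbasic variables are imprisoned.

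At such a vertex the multiplier vector $\pi$ is determined by $\pi\cdot A_i=f_i'(x_i)$ for the basic columns $A_i$. The *price* of $x_j$ is $\pi\cdot A_j$. A nonbasic variable is eligible exactly when its price lies outside $[f_j^-(x_j),f_j^+(x_j)]$. Call it *settled* if its price lies in the interior of this interval.

**Definition (4.1.1).** A sequence of nondegenerate vertices is a *strict run* if any two consecutive terms $x,x'$ satisfy the following conditions.

(i) Some variable $x_j$ is eligible at $x$, and all nonbasic variables preceding it are settled.

(ii) The $d-1$ other nonbasic variables of $x$ are nonbasic at $x'$ with the same values, and the remaining nonbasic variable of $x'$ is settled.

By (ii), $x'$ is the unique minimizer of $F$ along the elementary vector of $x_j$. Thus Algorithm (2.2) with the smallest-index rule follows every strict run.

### 4.2 A Problem with Three Variables

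Consider variables $w,c,z$, in this order, with the equation $w+c+z=0$. We define their costs with parameters that will be needed in Section 4.3. Let $K\ge1$ be an integer, let $\sigma$ be real, and let

$$W\ge0,\qquad D\ge0,\qquad \delta>0,\qquad 0<\eta<1/K.$$

Put $\zeta_0=0$ and, for $t=0,\dots,K-1$,

$$\alpha_t=\delta(K-t-\tfrac12),\qquad \gamma_t=\zeta_t+\alpha_t,\qquad \zeta_{t+1}=\zeta_t+W+2\alpha_t .$$

* $f_c$ has breakpoints $\gamma_0,\dots,\gamma_{K-1}$ and successive slopes $0,\eta,\dots,K\eta$.
* $f_z$ has breakpoints $-\zeta_K,\dots,-\zeta_0$. Its slope is $K\eta$ to the left of $-\zeta_K$, is $D+K-t+\frac12$ on $(-\zeta_{t+1},-\zeta_t)$, and is $D+K+\frac32$ to the right of 0.
* $f_w$ is specified outside $(0,W)$. It has breakpoints $-i\delta$ and $W+i\delta$ for $0\le i<K$. Its slope is $(t+\frac12)\eta$ on the piece containing $-\alpha_t$, and $\sigma+D+K-t$ on the piece containing $W+\alpha_t$.

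We use the following points, where $0\le t\le K$ in the first row and $0\le t<K$ in the others.

| Point | $w$ | $c$ | $z$ | Basic | Multiplier |
|---|---|---|---|---|---|
| $Y_t$ | $0$ | $\zeta_t$ | $-\zeta_t$ | $c$ | $t\eta$ |
| $P_t$ | $-\alpha_t$ | $\gamma_t$ | $-\zeta_t$ | $w$ | $(t+\frac12)\eta$ |
| $Q_t$ | $W+\alpha_t$ | $\gamma_t$ | $-\zeta_{t+1}$ | $w$ | $D+K-t$ |

Table 1. The Three Kinds of Vertices

For now take $W=D=\sigma=0$. Then $f_w$ is completely specified and convex, and the points are nondegenerate vertices with the listed multipliers. Comparing multipliers with slopes gives the following.

* At $Y_t$, the variable $w$ is eligible if $t<K$ and settled if $t=K$.
* At $P_t$, the variable $c$ is settled and $z$ is eligible.
* At $Q_t$, the variable $z$ is settled and $c$ is eligible.

Consequently

$$Y_0,\ P_0,\ Q_0,\ P_1,\ Q_1,\ \dots,\ P_{K-1},\ Q_{K-1},\ Y_K \tag{$*$}$$

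is a strict run. From $P_t$ to $Q_t$ the variable $w$ passes through $2(K-t)$ pieces. These numbers sum to more than $K^2$.

**Proposition (4.2.1).** For all $m\ge1$, $d\ge2$ and $k\ge4$, there are a problem and a starting point for which every pivoting rule makes at least $k-1$ iterations and $\lfloor k/2\rfloor^2$ one-piece searches.

**Proof.** Take $K=\lfloor k/2\rfloor$, so that each function has at most $k$ pieces, and start $(*)$ at $P_0$. At each of the $2K$ points $P_t,Q_t$, only one variable is eligible. Larger $m$ and $d$ are obtained as in Section 2. *(Q.E.D.)*

### 4.3 The Recursive Construction

We now link $r$ such problems. The variables, in order, are $z_0,c_1,z_1,\dots,c_r,z_r$, and the equations are

$$z_{i-1}+c_i+z_i=b_i\qquad(i=1,\dots,r).$$

Thus $m=r$ and $d=r+1$. After the sign of every second equation is changed, these are the flow conservation equations of a network with one node omitted.

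**Theorem (4.3.1).** Let $d\ge2$, $m\ge d-1$, $k\ge3$ and $K=\lfloor k/3\rfloor$. There are a piecewise linear network problem and a starting vertex for which the smallest-index rule makes at least $2K^{d-1}$ iterations and $K^d$ one-piece searches. The network does not depend on $k$, and all vertices visited are nondegenerate.

**Proof.** It suffices to treat $m=d-1=r$. By induction on $r$ we construct costs and a strict run from a vertex $X$ to a vertex $Y$ with the following properties.

(a) At every vertex of the run, exactly one of $z_{i-1},c_i$ is basic for each $i$. At $X$ and $Y$, all $c_i$ are basic.

(b) The variable $z_r$ decreases whenever it enters. The point $X$ is obtained from $Y$ by increasing $z_r$ and decreasing $c_r$ by the same amount $W>0$. The cost of $z_r$ has $K$ pieces between these two values.

(c) At $Y$, all nonbasic variables except $z_r$ are settled. To the left of its value at $Y$, the cost of $z_r$ is linear, with slope equal to its price at $Y$.

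The run $(*)$ has these properties for $r=1$. Suppose they hold for $r$, and write $w=z_r$ and $a=c_r$. We call the given variables and run *old*.

*Normalization.* Translate the variables so that $Y=0$. From each cost subtract the linear function whose slope is the price of that variable at $Y$. This shifts slopes and prices equally and preserves the run. Now all prices at $Y$ are zero, $f_w$ has slope 0 on $(-\infty,0)$, and $f_w^+(0)>0$. At $X$ we have $w=W$ and $a=-W$.

*The new problem.* Let $\sigma=f_a'(-W)$, and choose $D\ge0$ with $\sigma+D\ge f_w^+(W)$. Add the variables $c=c_{r+1}$ and $z=z_{r+1}$ and the equation $w+c+z=0$. Define $f_c$ and $f_z$, and redefine $f_w$ outside $(0,W)$, as in Section 4.2.

Choose $\delta$ so small that $f_a$ has slope 0 throughout an open interval containing $[0,K\delta]$. Require also that, at every old vertex, increasing the nonbasic variable $w$ by at most $K\delta$ leaves each basic variable in the interior of its piece.

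Choose $\eta<1/K$ so small that $K\eta<f_w^+(0)$, which keeps $f_w$ convex. Require also that each of the finitely many strict inequalities in Definition (4.1.1) for the old run has a margin greater than $2K\eta$.

Extend the points of Table 1 by setting $a=-w$ and all other old variables equal to zero. With $c_1,\dots,c_r$ added to the basis, they are nondegenerate vertices. The multiplier of equation $r$ is 0 at $Y_t$ and $P_t$, and $\sigma$ at $Q_t$. Hence the multiplier of the new equation is as listed in the table.

We show that for each $t<K$ there is a strict run from $Y_t$ to $Y_{t+1}$ that reproduces every iteration of the old run.

*From $Y_t$ to $Q_t$.* At $Y_t$ and $P_t$ the old multipliers are zero. By (c), the old nonbasic variables other than $w$ are settled. As in Section 4.2, $w$ enters and leads to $P_t$, and then $z$ enters and leads to $Q_t$.

*From $Q_t$ until $w$ would first enter.* In the old variables, $Q_t$ is the vertex $X$ with $w$ increased by $\alpha_t$. Although $w$ is now basic, it cannot move while $c$ and $z$ are fixed. By the choice of $\delta$, the displacement changes none of the old multipliers. Since the old variables precede $c$ and $z$, the algorithm follows the old run, with this displacement, up to the first vertex at which $w$ entered.

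*The iteration in which $c$ replaces $w$.* At that vertex, all old nonbasic variables other than $w$ are settled. By (b), the old price $p$ of $w$ is less than $f_w^-(W)$. The new multiplier is therefore

$$\sigma+D+K-t-p>1>K\eta ,$$

so $c$ enters. In the old variables, its line is the line along which $w$ moved in the old run.

*The rest of the old run.* Extend each remaining old vertex by $z=-\zeta_{t+1}$ and $c=\zeta_{t+1}-w$, with $c$ basic. Since $0\le w\le W$, the value of $c$ lies in $[\gamma_t+\alpha_t,\zeta_{t+1}]$. This interval is inside the piece of slope $(t+1)\eta$.

The only changes in the comparisons of Definition (4.1.1) are that the price of $w$ rises by $(t+1)\eta$ and that $f_w^-(0)$ rises by less than $K\eta$. By the choice of $\eta$, all the strict inequalities persist. Thus the search in which $c$ enters stops at the next old vertex, and the algorithm follows the old run from there to $Y_{t+1}$.

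Joining these $K$ runs gives a strict run from $Y_0$ to $Y_K$. Properties (a) and (b) hold by construction. At $Y_K$, the variable $w$ is settled because

$$(K-\tfrac12)\eta<K\eta<f_w^+(0).$$

The price $K\eta$ of $z$ equals the leftmost slope of $f_z$. This gives (c) and completes the induction.

Every cost has at most $3K$ pieces. Each iteration of $(*)$ is reproduced $K^{r-1}$ times, with $z_0$ beginning and ending in the same pieces or at the same breakpoints. Each piece traversed by $z_0$ requires its own one-piece search. Hence there are at least $2K^r$ iterations and $K^{r+1}$ searches. *(Q.E.D.)*

Dantzig's rule selects the fastest descent per unit change of the entering variable. The steepest-edge rule selects the fastest descent per unit of Euclidean length.

**Corollary (4.3.2).** After a positive rescaling of the variables, the lower bounds of Theorem (4.3.1) also hold for Dantzig's rule and the steepest-edge rule.

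**Proof.** Put $z_{i-1}$ and $c_i$ in group $i$, and put $z_r$ in group $r+1$. By (a), each group contains one nonbasic variable. Solving the equations from the last one downward shows that the elementary vector belonging to group $i$ vanishes on all higher groups.

Replace each variable of group $i$ by $\Lambda^i$ times itself. This does not change which variables are eligible or where the line searches end. As $\Lambda\to\infty$, both rates of descent for an eligible variable in group $i$ have exact order $\Lambda^{-i}$. For large $\Lambda$, both rules therefore select the first eligible variable at every vertex of the finite run. *(Q.E.D.)*

## 5. A Rule with Linear Growth

The long runs above return to the same walls many times. Once $F$ has been minimized on a wall, however, one further descent excludes that wall for good. It also excludes every wall on which the minimum is no smaller. We use this observation by minimizing on randomly selected walls.

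### 5.1 The Rule

Let $G$ be a flat containing the current quasioptimal point. An *iteration in $G$* applies Step 2 with the variables defining $G$ treated as constants, and then applies Step 1. When no basic variable is imprisoned, this only means that these variables are not allowed to enter. By (F1), the new point lies in $G$.

The following procedure minimizes $F$ on $G$. A call *meets* a wall if the wall does not contain $G$ and does contain one of the quasioptimal points visited during the call, including the first. Each call lists the walls it meets in order of first meeting, breaking ties by the index of the variable.

**Algorithm (5.1.1).** SOLVE$(G)$.

*Step 0.* If $x$ minimizes $F$ on $G$, return. Otherwise choose a wall $H$ that contains $x$ but not $G$, and set $s=1$.

*Step 1.* Draw $i$ uniformly from $\{s+1,\dots,2s\}$. Call SOLVE$(G\cap H)$, and interrupt it as soon as it has met $i$ walls. If it is interrupted, let $H$ be the $i$-th wall on its list, double $s$, and repeat Step 1. Otherwise go to Step 2.

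*Step 2.* If $x$ does not minimize $F$ on $G$, make one iteration in $G$, with any eligible variable entering. Go to Step 0.

The wall in Step 0 exists. Otherwise $G\subset G(x)$, and the quasioptimal point $x$ would minimize $F$ on $G$. At an interruption, the current point lies on the new wall $H$. Thus the procedure never goes back to an earlier point, and only restricts the choices in Algorithm (2.2).

### 5.2 The Expected Number of Iterations

**Theorem (5.2.1).** For every solvable problem (PQP) and every quasioptimal starting point, SOLVE$(\{Ax=b\})$ finds an optimal solution in at most

$$800^{\,d}\,\bigl(n(k+1)+1\bigr)$$

expected iterations. For fixed $n$ and $m$, this gives $O(k)$ iterations and $O(k^2)$ one-piece searches in expectation. Both orders are best possible among pivoting rules for Algorithm (2.2).

**Proof.** We prove the following by induction on $e=\dim G$.

> For every integer $u\ge1$, the expected number of iterations that SOLVE$(G)$ begins while it has met fewer than $u$ walls is at most $800^e u$.

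There are at most $n(k+1)$ walls, so this implies the stated bound. The remaining assertions then follow from Propositions (2.3) and (4.2.1). For $e=0$ there are no iterations, so let $e\ge1$.

Call an execution of Step 1 a *stage*, and call its value of $s$ its *size*. A passage from Step 0 through Step 2 is a *round*. A stage is *early* if SOLVE$(G)$ has met fewer than $u$ walls when the stage begins. An early stage has size less than $2u$, because either $s=1$ or the preceding stage met more than $s/2$ walls.

Let $\Sigma$ be the sum of the sizes of the early stages. It is bounded, since sizes double within a round and there are finitely many quasioptimal values. By induction, a stage of size $s$ contains at most $2s\cdot800^{e-1}$ expected iterations, conditional on the past. Allowing one more iteration for Step 2, we see that it suffices to prove

$$E\,\Sigma\le264u ,$$

because $264\,(2\cdot800^{e-1}+1)\le800^e$.

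*Bad draws.* For a wall $H$, let $\mu(H)$ be the infimum of $F$ on $G\cap H$. Consider an early stage of size $s$. Before $i$ is drawn, fix the random numbers of the inner call, and let $H_1,\dots,H_\ell$ be the walls it would meet if it were not interrupted.

The indices $i$ with $s<i\le\min(2s,\ell)$ are *candidates*. A candidate is *old* if SOLVE$(G)$ has already met its wall, and *new* otherwise. Call a candidate $i$ *bad* in either of the following cases.

* It is new, and fewer than $s/16$ new candidates $i'$ satisfy $i'\le i$.
* It is old, and fewer than $s/16$ old candidates $i'$ satisfy $\mu(H_{i'})\ge\mu(H_i)$.

There are fewer than $s/16$ bad candidates of each kind. Hence a bad candidate is drawn with conditional probability at most $1/8$. If $\Sigma_b$ is the total size of the early stages in which this happens, then

$$E\,\Sigma_b\le\tfrac18E\,\Sigma .$$

*Progress in a round.* Say that a wall $H$ is *excluded* when $F(x)$ first falls below $\mu(H)$. This happens at most once for each wall.

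Consider the rounds that are followed by an early stage. Give such a round one point for each wall first met during it. Give it another point for each wall that is excluded during it and has been met by its end. Fewer than $u$ walls are involved, so these rounds receive at most $2u$ points in all.

Each of these rounds ends with an iteration that takes $F$ below $\mu(H)$, where $H$ is the wall of its last stage. If the round has only one stage, this wall gives it a point.

Otherwise, let the last stage but one have size $s$ and draw the candidate $i$. The last stage then has size $2s$ and wall $H_i$. Suppose $i$ is not bad.

* If $i$ is new, at least $s/16$ walls are first met in the round.
* If $i$ is old, at least $s/16$ walls already met have $\mu$-value at least $\mu(H_i)$. None had been excluded when that stage began, since the inner call would reach them without increasing $F$. All are excluded by the end of the round.

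In both cases the round receives at least $s/16$ points.

Thus the size of the last stage of such a round is at most 32 times the number of its points, or else twice the size of a stage of that round with a bad draw. The sizes in a round sum to less than twice the last one. The early stages of the one remaining round have total size less than $4u$. Therefore

$$\Sigma\le4u+2(64u+2\Sigma_b)=132u+4\Sigma_b .$$

Taking expectations gives $E\,\Sigma\le264u$. *(Q.E.D.)*

### 5.3 Conclusions

For fixed numbers of variables and equations, the worst-case sensitivity of the simplex-active-set algorithm to the number of pieces depends on the pivoting rule. Simple rules can take order $k^{d-1}$ iterations, the largest order possible, while the best rules take order $k$.

These statements do not conflict with the experiments in [10], which used random data and several line searches between Newton phases. The constant in Theorem (5.2.1) is exponential in $d$, and we make no claim of practical efficiency for that rule. We have not determined the exponent for the greatest-improvement rule or for a uniformly random entering variable.
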